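\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algorithm}[thm]{Algorithm}

\begin{document}

\title{A sharp logarithmic rate for an exchange algorithm for Bayesian $T$-optimal designs on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of \cite{dmg2015} for Bayesian $T$-optimal discriminating designs adds all local maxima of a sensitivity function to the support and then optimizes the weights. Its performance is studied uniformly over priors and bounded true models, with an interval as design space. For every analytic rival model that satisfies mild identifiability conditions and is not a one-parameter linear family, the error after $k$ iterations can be of order $1/\log k$, whether or not points of weight zero are deleted. The examples use $O(k)$ prior points and polynomials whose degree depends on $k$. The same order is an upper bound if no point is deleted and the least squares fits at the iterates are unique, or ties are resolved by the equivalence theorem. If the rival family is also non-convex, as the Emax model is, then there are continuous true models for which a version remembering $p$ iterations keeps an error of order $1/\log(p+1)$ forever. In particular, the convergence theorem for the original procedure needs an additional assumption.
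\end{abstract}

\section{Introduction}\label{sec1}

An experiment that has to decide between regression models should be planned so that a wrong model fits badly. The $T$-criterion of \cite{af1975} measures this lack of fit. It depends on the parameters of the model regarded as true, and a common remedy is to average it over a prior distribution. With a discrete prior, each support point of the prior contributes its own least squares problem, and the optimal design can rarely be found in closed form.

\cite{bd2013} computed discriminating designs by vector-valued Chebyshev approximation. A simpler method was introduced by \cite{dmg2015}. In each iteration it collects \emph{all} local maxima of the sensitivity function, finds the best weights on the enlarged support and deletes the points of weight zero. These authors solved problems with more than $200$ comparisons within seconds. They also stated that the method converges whenever the models are continuously differentiable in their parameters [see their Theorem~3.3; we refer to the arXiv version throughout]. The method was extended to the Kullback--Leibler criterion by \cite{dgm2017}. \cite{mog2022} analyzed a variant with inexact weights and growing candidate sets, using regular iterates and a bound on a second directional derivative.

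Rates of convergence are known for related methods. Conditional gradient and cutting plane methods have error $O(1/k)$ after $k$ steps under bounded curvature or strong convexity [see \cite{jaggi2013} and \cite{oc2025}]. For total variation minimization, \cite{fgw2021} proved that adding all violated local maxima gives an eventually linear rate under a non-degeneracy condition. On the negative side, the conditional gradient method can fail for a non-smooth objective [see \cite{nest2018}], and Kelley's cutting plane method can need a number of steps exponential in the dimension [see \cite{nest2004}, Section~3.3.2]. These two examples use one global maximizer per step. They do not tell us what happens when a method sees every local maximum on an interval.

The purpose of this paper is to determine how far the convergence theorem of \cite{dmg2015} can be strengthened to a guarantee that is uniform in the prior and in the bounded true model. We fix an analytic rival model, subject to the identifiability conditions in Assumption~\ref{ass}, and exclude one-parameter linear families. If all candidate points are kept and ties between least squares fits are resolved suitably, then the worst error after $k$ iterations has the exact order $1/\log k$. Thus accuracy $\eps$ takes $\exp(\Theta(1/\eps))$ iterations in the worst case, already when the rival is a straight line with bounded coefficients. The lower bound also holds for the original algorithm. For non-convex rival families we show in addition that no finite memory ensures convergence for all continuous true models. All our examples are constructed for the purpose, and the true models in them vary rapidly.

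The logarithm comes from the order structure of the interval. A slow run forces the successive sensitivity functions to contain a large triangular sign pattern. An $N\times N$ pattern of this kind can be represented by inner products of unit vectors with a margin of order $1/\log N$, and with no larger margin. This fact is known [see \cite{kp1970} and \cite{fsss2003}]. Our contribution is to show that it governs the algorithm, and that the extremal pattern can be produced by least squares fits from any of the rivals under consideration.

Section~\ref{sec2} introduces the criterion and the assumptions. The algorithm and the main results are stated in Section~\ref{sec3}. In Section~\ref{sec4} we apply them to dose finding and exponential models and discuss their scope. The proofs are collected in Section~\ref{sec5}.

\section{The Bayesian $T$-criterion}\label{sec2}

Let $\X=[0,1]$. A design is a probability measure on $\X$ with finite support. The rival model is a continuous function $\eta(x,\theta)$, where $\theta$ varies in a compact set $\Theta\subset\R^d$, and we write
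$$\M=\{\eta(\cdot,\theta):\theta\in\Theta\}.$$
A discrete prior for the true model is described by masses $\tau_1,\dots,\tau_\ell>0$ with sum one and by the corresponding continuous mean functions $f_1,\dots,f_\ell$. We call these data a \emph{problem with $\ell$ comparisons}. It is \emph{bounded by $B$} if $|f_a|\le B$ for all $a$. The Bayesian $T$-criterion and its optimal value are
\begin{equation}\label{crit}
T(\xi)=\sum_{a=1}^{\ell}\tau_a\min_{m\in\M}\int_\X(f_a-m)^2\,d\xi,\qquad T^*=\sup_\xi T(\xi).
\end{equation}
The same formula defines a weakly continuous functional on all probability measures on $\X$. Every problem arises from the linear model $\sum_a\vartheta_af_a(x)$ with a prior on the unit vectors of $\R^\ell$. The true model is therefore always smooth in its parameter, as required in Assumption~2.1 of \cite{dmg2015}.

A function $m$ attaining the $a$th minimum in \eqref{crit} is called a \emph{fit} to $f_a$. The design $\xi$ is \emph{regular} if each $f_a$ has only one fit. A \emph{sensitivity function} of $\xi$ has the form
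\begin{equation}\label{psi}
\Psi(x)=\sum_{a=1}^\ell\tau_a\int\big(f_a(x)-m(x)\big)^2\mu_a(dm),
\end{equation}
where $\mu_a$ is a probability measure on the fits to $f_a$. It satisfies
\begin{equation}\label{major}
T(\zeta)\le\int\Psi\,d\zeta\quad\text{for all probability measures }\zeta,
\end{equation}
with equality for $\zeta=\xi$. At a regular design $\Psi$ is unique, and $\Psi(x)-T(\xi)$ is the directional derivative of $T$ towards the point mass at $x$.

The lower bounds use the following conditions on the rival.

\begin{assumption}\label{ass}\ 
\begin{itemize}
\item[(i)] The function $\eta$ is real analytic in a neighbourhood of $\X\times\Theta$.
\item[(ii)] There is an interior point $\theta^0$ of $\Theta$ such that no other parameter gives the function $\eta_0=\eta(\cdot,\theta^0)$, and the partial derivatives $\partial\eta(\cdot,\theta^0)/\partial\theta_i$ span a space $V$ of dimension $d$.
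\item[(iii)] There is an integer $n_0$ such that every nonzero function in $V$ or in $\M-\M$ has fewer than $n_0$ zeros in $\X$.
\end{itemize}
\end{assumption}

\section{The worst case of the algorithm}\label{sec3}

We include a memory parameter $p\in\{1,2,\dots,\infty\}$ in the procedure.

\begin{algorithm}\label{alg}{\rm
Choose a design $\xi_0$ with $T(\xi_0)>0$. For $s=0,1,\dots$ carry out the following steps.
\begin{itemize}
\item[(1)] Take a sensitivity function $\Psi_s$ of $\xi_s$. Let $\mathcal E_s$ be the set of all its local maximizers in $\X$, and put
$$\mathcal S_{s+1}=\bigcup_{\max(0,s-p+1)\le r\le s}\big({\rm supp}(\xi_r)\cup\mathcal E_r\big).$$
\item[(2)] Let $\xi_{s+1}$ maximize $T$ among the designs supported in $\mathcal S_{s+1}$.
\end{itemize}}
\end{algorithm}

A sequence produced in this way is called a \emph{run}. Algorithm~3.2 of \cite{dmg2015} is the case $p=1$, with a particular choice of the measures in \eqref{psi} at non-regular designs. For $p=\infty$ no point is ever deleted. Our lower bounds hold for every choice of the measures. For the upper bound we need
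\begin{equation}\label{dual}
\Psi_s(x)\le T(\xi_s)\quad\text{for all }x\in\mathcal S_s,\ s\ge1.
\end{equation}
If $\xi_s$ is regular, this is just the first order condition in Step~2. For non-regular $\xi_s$ and finite $\mathcal S_s$, measures satisfying \eqref{dual} exist by the equivalence theorem for the design space $\mathcal S_s$ [see \cite{dmg2015}, Theorem~2.1].

\subsection{The number of iterations}

\begin{thm}\label{thmlow}
Suppose that Assumption~\ref{ass} holds and that $\M$ is not contained in an affine line in $C(\X)$. Then there are positive constants $B,C,c$, depending only on the rival, with the following property. For every $k\ge2$ there exist a starting design and a problem bounded by $B$, with at most $Ck$ comparisons and polynomial mean functions, such that every run of Algorithm~\ref{alg}, with any memory, satisfies
$$T^*-T(\xi_k)\ge\frac{c}{\log k}.$$
\end{thm}

Since $T^*$ is bounded in terms of $B$ and the rival, the efficiency $T(\xi_k)/T^*$ is at most $1-c'/\log k$ for a constant $c'>0$. The next result shows that the order in Theorem~\ref{thmlow} is exact. It puts no restriction on $\ell$ or on the modulus of continuity of the $f_a$, and it does not use Assumption~\ref{ass}.

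\begin{thm}\label{thmup}
Suppose that every $m\in\M$ is continuously differentiable with $|m|\le B$ and $|m'|\le B$, and let $p\ge k\ge2$. For every problem bounded by $B$ and every run satisfying \eqref{dual},
$$T^*-T(\xi_k)\le\frac{36\pi B^2}{\log k}.$$
\end{thm}

\subsection{The effect of deleting points}

With finite memory the error need not tend to zero.

\begin{thm}\label{thmfail}
Suppose that Assumption~\ref{ass} holds and that $\M$ is not convex. Then there are positive constants $B,C,c$, depending only on the rival, with the following property. For every finite $p\ge1$ there exist a starting design and a problem bounded by $B$, with at most $Cp$ comparisons and continuous mean functions, such that Algorithm~\ref{alg} has exactly one run. All designs $\xi_s$ are regular, all sets $\mathcal E_s$ are finite, the values $T(\xi_s)$ increase strictly, and
$$T^*-\lim_{s\to\infty}T(\xi_s)\ge\frac{c}{\log(p+1)}.$$
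\end{thm}

The criterion never decreases along a run. The three theorems therefore have the following consequence.

\begin{cor}
Fix a rival as in Theorem~\ref{thmlow} and a sufficiently large $B$. Consider all problems bounded by $B$ and all runs satisfying \eqref{dual}. For $p=\infty$, the smallest number of iterations that guarantees an error of at most $\eps$ is $\exp(\Theta(1/\eps))$ as $\eps\to0$. If $\M$ is not convex, the smallest memory that guarantees a limiting error of at most $\eps$ is also $\exp(\Theta(1/\eps))$.
\end{cor}

\begin{rem}{\rm
The case $p=1$ of Theorem~\ref{thmfail} shows that Theorem~3.3 of \cite{dmg2015} does not hold under their Assumption~2.1 alone. Its proof uses a uniform bound on second directional derivatives of $T$, which need not exist near a non-regular design.

The conclusion $T(\xi_s)\to T^*$ is correct if some weak limit point $\xi$ of the run has unique fits. Indeed, pass to a subsequence along which $\xi_s\to\xi$ and global maximizers $x_s$ of $\Psi_s$ converge to a point $x$. The fits converge, so by \eqref{major} the sensitivity function of $\xi$ is at least $T^*$ at $x$. If $T(\xi)<T^*$, then $T((1-\alpha)\xi+\alpha\delta_x)>T(\xi)$ for some $\alpha\in(0,1)$. This contradicts $T((1-\alpha)\xi_s+\alpha\delta_{x_s})\le T(\xi_{s+1})\le T(\xi)$.}
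\end{rem}

\section{Examples and scope of the results}\label{sec4}

\subsection{Dose finding and exponential models}

The rivals below are of the types considered in Section~4 of \cite{dmg2015}:
\begin{gather*}
\theta_1+\theta_2x,\qquad \theta_1+\theta_2x(\theta_3-x),\\
\theta_1+\frac{\theta_2x}{\theta_3+x},\qquad
\theta_1-\theta_2e^{-\theta_3x},\qquad
\theta_1+\frac{\theta_2}{1+e^{(\theta_3-x)/\theta_4}}.
\end{gather*}
Let $\Theta$ be a compact box with nonempty interior on which $\theta_3$ and $\theta_4$, where present, are positive. Parts (i) and (ii) of Assumption~\ref{ass} hold with any interior point at which $\theta_2\ne0$. After clearing denominators, the functions in part (iii) are real exponential polynomials with bounded degrees and a bounded number of terms, so (iii) follows from Rolle's theorem.

Hence Theorems~\ref{thmlow} and \ref{thmup} apply to all five rivals. The Emax, exponential and logistic families span spaces of infinite dimension. By Lemma~\ref{lemflat} they are not convex, and Theorem~\ref{thmfail} applies to them too.

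\subsection{Two situations with a faster rate}

Some restriction on $\M$ is necessary in Theorem~\ref{thmlow}. Let $\eta(x,\theta)=\theta g(x)$, where $g$ has no zeros and $\Theta$ is an interval. The fitted parameter is the projection of $\int f_ag\,d\xi/\int g^2d\xi$ onto $\Theta$, which is Lipschitz in the two integrals. Thus $T$ has uniformly bounded curvature, and the $O(1/k)$ bound of \cite{jaggi2013} applies. We do not determine the rate when $g$ has zeros.

The true models in Theorem~\ref{thmlow} must become steeper as $k$ grows. In the setting of Theorem~\ref{thmup}, suppose that $|f_a'|\le\Lambda$ for some $\Lambda\ge B$. Each $\Psi_s$ then has Lipschitz constant $8B\Lambda$. By \eqref{major} and \eqref{dual}, global maximizers of $\Psi_0,\dots,\Psi_{k-1}$ are at least $(T^*-T(\xi_k))/(8B\Lambda)$ apart. This standard packing argument gives $T^*-T(\xi_k)\le8B\Lambda/(k-1)$. Our lower bounds are therefore compatible with the fast convergence observed for the usual smooth dose response curves.

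\section{Proofs}\label{sec5}

\subsection{Auxiliary results}

We use two classical facts. The first is Hilbert's inequality [see \cite{hlp1952}, Theorem~294]. Applied coordinatewise, it gives for vectors in a real Hilbert space
\begin{equation}\label{hilbert}
\Big|\sum_{i\ne j}\frac{\langle\mathbf a_i,\mathbf b_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i\|\mathbf a_i\|^2\Big)^{1/2}\Big(\sum_j\|\mathbf b_j\|^2\Big)^{1/2}.
\end{equation}
The second is the theorem of Bunt and Motzkin: if a closed subset of $\R^n$ is not convex, then some point has at least two nearest points in it [see \cite{deutsch2001}, Chapter~12].

For the rest of this subsection let Assumption~\ref{ass} hold, so that $\M$ is compact in $C^2(\X)$. Put $g=\partial\eta(\cdot,\theta^0)/\partial\theta_1$. For $\bx=(x_1,\dots,x_n)$ let $m(\bx)\in\R^n$ be the vector of values of $m$. A fit to $y\in\R^n$ at $\bx$ is a function $m\in\M$ minimizing the Euclidean norm $\|y-m(\bx)\|$.

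Let $\Pi=\Pi(\bx)$ be the orthogonal projection onto $\{\phi(\bx):\phi\in V\}^\perp$. We call $\bx$ \emph{admissible} if it consists of $n\ge2n_0$ distinct points of $(0,1)$, with $g(x_i)\ne0$ and $\Pi_{ii}>9/10$ for all $i$. This is an open condition. Any set of at least $n_0$ interior points at which $g\ne0$ becomes admissible when $19$ further points are placed sufficiently close to each of its points. Indeed, the leverages $1-\Pi_{ii}$ are continuous where the design matrix of $V$ has full rank, and a point repeated $20$ times has leverage at most $1/20$.

\begin{lemma}\label{lemflat}
Let $\bx$ be admissible. There is a constant $C_0$ such that
\begin{equation}\label{flat}
\min_{\phi\in V}\|m-\eta_0-\phi\|_\infty\le C_0\|(m-\eta_0)(\bx')\|^2
\end{equation}
for all $m\in\M$ and all $\bx'$ near $\bx$. If $\M$ is convex, then $\M\subset\eta_0+V$, so that one may take $C_0=0$, and $\M$ contains a neighbourhood of $\eta_0$ in $\eta_0+V$.
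\end{lemma}

\noindent{\bf Proof.} For $m=\eta(\cdot,\theta)$ the left side of \eqref{flat} is $O(\|\theta-\theta^0\|^2)$. On the other hand, $\|(m-\eta_0)(\bx')\|$ is at least a positive constant times $\|\theta-\theta^0\|$. Near $\theta^0$ this holds because the Jacobian has full rank. Elsewhere it follows from compactness and parts (ii) and (iii) of the assumption. This proves \eqref{flat}.

If $\M$ is convex, apply \eqref{flat} to $\eta_0+\alpha(m-\eta_0)$ and let $\alpha\to0$. The last assertion follows from the inverse function theorem. \hfill$\Box$

\medskip
The next lemma provides residuals of prescribed size that do not move the fit.

\begin{lemma}\label{lembal}
Let $\bx$ be admissible, $t>0$ and $W=\max(1,32ntC_0^2)$. For $\bx'$ near $\bx$ and $\gamma\in[3t/4,t]^n$ there are vectors $v_i=(v_i(b))_{b=1}^n$, $i=1,\dots,n$, with the following properties, where $\mathbf r_b=W^{-1/2}(v_i(b))_{i=1}^n$.
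\begin{itemize}
\item[(a)] We have $\|v_i\|^2=\gamma_i$. The vectors are continuous in $(\bx',\gamma)$, and Lipschitz in $\gamma$ with a constant depending only on $n$ and $t$.
\item[(b)] If $m\in\M$ and $\mathbf e=(m-\eta_0)(\bx')$, then $\|\mathbf r_b-\mathbf e\|^2\ge\|\mathbf r_b\|^2+\frac12\|\mathbf e\|^2$.
\item[(c)] If $\eta_0$ is a weighted least squares fit to every vector $\eta_0(\bx')+\mathbf r_b$ for some probability weights on $\bx'$, then these weights are equal.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Let $\Pi=\Pi(\bx')$ and $G=(\Pi_{ib}^2)_{i,b}$. As $\sum_b\Pi_{ib}^2=\Pi_{ii}$, the $i$th absolute row sum of $G-I$ is $(1-\Pi_{ii})(1+2\Pi_{ii})\le3/10$. Hence $\|G^{-1}-I\|_{\infty\to\infty}\le3/7$, and all entries of $\alpha=G^{-1}\gamma$ lie in $[t/4,2t]$. The choice $v_i(b)=\sqrt{\alpha_b}\,\Pi_{ib}$ satisfies (a).

The vector $\mathbf r_b$ lies in the range of $\Pi$ and has norm at most $\sqrt{2t/W}$. So \eqref{flat} gives $|\langle\mathbf r_b,\mathbf e\rangle|\le\|\mathbf e\|^2/4$, which implies (b).

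For (c), note that the $\mathbf r_b$ span the range of $\Pi$. The normal equations at $\theta^0$ thus say that $\{\phi(\bx'):\phi\in V\}$ is invariant under the diagonal matrix of weights. It is then invariant under polynomials in this matrix, and hence under the coordinate projection onto each level set of the weights. Unequal weights have a nonempty level set with at most $n/2$ points. Projecting $g(\bx')$ onto it would give a nonzero element of $V$ with at least $n/2\ge n_0$ zeros. \hfill$\Box$

\begin{lemma}\label{lemtie}
Let $\bx$ be admissible, let $m$ be a fit to $y$ at $\bx$, and let $\alpha>0$. For every $\bx'$ sufficiently close to $\bx$ there is a vector $y'$ with a unique fit $m'$ at $\bx'$, such that $\|y'-y\|\le\alpha$ and $\|m'-m\|_{C^1}\le\alpha$.
\end{lemma}

\noindent{\bf Proof.} If a vector is moved a positive fraction of the way towards one of its nearest points in a closed set, that point becomes its only nearest point. Also, members of $\M$ are determined by their values at $\bx$ or $\bx'$. Move $y$ slightly towards $m(\bx)$ to obtain a vector $y''$ with the unique fit $m$. By compactness, all fits to $y''$ at $\bx'$ tend to $m$ in $C^1$ as $\bx'\to\bx$. Choose one such fit $m'$ and move $y''$ slightly towards $m'(\bx')$. \hfill$\Box$

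\medskip
The last lemma is a version with signs of the familiar dyadic factorization of the triangular matrix.

\begin{lemma}\label{lemsign}
Let $P=2^L$ with $L\ge1$. There are positive weights $\nu_a$ with sum one, signs $\sigma_{ja}\in\{-1,1\}$ and linear forms $w_a$ on $\R^P$, where $1\le a\le P-1$ and $0\le j\le P-1$, such that
$$\sum_a\nu_aw_a(\chi)\sigma_{ja}=\chi_j-\bar\chi,\qquad\bar\chi=\frac1P\sum_j\chi_j.$$
The forms vanish on constant vectors, and $|w_a(1_U)|\le L$ for every set $U$ of consecutive indices. If $U$ is the first or the second half of the indices, then $\sum_a\nu_aw_a(1_U)^2=L/4$.
\end{lemma}

\noindent{\bf Proof.} For $l=0,\dots,L-1$ split the indices into $2^l$ consecutive blocks $Q$ of equal length. Let $h_Q$ be $1$ on the first half of $Q$, $-1$ on the second half and $0$ elsewhere. Then $\chi-\bar\chi=\sum_Qc_Qh_Q$, with $c_Q=|Q|^{-1}\sum_j\chi_jh_Q(j)$.

For each level $l$ take a Hadamard matrix $(H_{aQ})$ of order $2^l$. For each of its rows $a$ put
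$$\nu_a=\frac1{L2^l},\qquad\sigma_{ja}=\sum_QH_{aQ}h_Q(j),\qquad w_a(\chi)=L\sum_QH_{aQ}c_Q,$$
where $Q$ runs over the blocks of that level. Orthogonality of the columns gives the identity. For $\chi=1_U$ we have $|c_Q|\le1/2$, and at most two coefficients on each level are nonzero. If $U$ is one of the two halves, the only nonzero coefficient is $\pm1/2$ on level $0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thmup}}

Put $\Gamma=9B^2$. In the Hilbert space $\R^2\oplus L^2[0,1]$ we have
$$f_a(x)-m(x)=\big\langle(B,-m(0),-m'),\,(f_a(x)/B,1,1_{[0,x]})\big\rangle,$$
and the two vectors have squared norms at most $3B^2$ and $3$. Take tensor squares, integrate the first factor with respect to $\mu_a$, and form the direct sum with weights $\tau_a$. This gives
\begin{equation}\label{factor}
\Psi_s(x)=\langle\mathbf a_s,\mathbf b(x)\rangle,\qquad\|\mathbf a_s\|\le3B^2,\quad\|\mathbf b(x)\|\le3.
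\end{equation}
In particular $0\le\Psi_s\le\Gamma$.

Let $t=T(\xi_k)$ and $\Delta=T^*-t$, and suppose that $\Delta>4\pi\Gamma/\log k$. By \eqref{major} there is a point $x^*$ with $k^{-1}\sum_{s<k}\Psi_s(x^*)\ge T^*$. Hence at least $k\Delta/(2\Gamma)$ indices $s<k$ satisfy $\Psi_s(x^*)>t+\Delta/2$. For each of them let $I_s$ be the component of $\{\Psi_s>t+\Delta/2\}$ containing $x^*$. It is open in $\X$, and $\Psi_s$ attains its supremum over $I_s$ at a point of $I_s\cap\mathcal E_s$.

At least half of these points lie on the same side of $x^*$, say in $[x^*,1]$; the other case is symmetric. Denote the corresponding indices by $s_1<\dots<s_N$ and the points by $z_1,\dots,z_N$. Since $\log k\le2\sqrt k/e$,
$$N\ge\frac{k\Delta}{4\Gamma}>\frac{\pi k}{\log k}>e\sqrt k.$$

Let $i<j$. Because $p\ge k$, we have $z_i\in\mathcal S_{s_j}$, so $\Psi_{s_j}(z_i)\le t$ by \eqref{dual}. Thus $z_i$ is not in $I_{s_j}$, which contains $[x^*,z_j]$. It follows that $z_j\in[x^*,z_i]\subset I_{s_i}$, and therefore
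$$\Psi_{s_i}(z_j)-\Psi_{s_j}(z_i)>\Delta/2.$$
Divide by $j-i$ and sum over $i<j$. By \eqref{hilbert} and \eqref{factor},
$$\pi N\Gamma\ge\frac\Delta2\sum_{i<j}\frac1{j-i}=\frac{\Delta N}2\Big(\sum_{h=1}^N\frac1h-1\Big)\ge\frac{\Delta N}{2}(\log N-1)>\frac{\Delta N}4\log k.$$
This contradicts the assumption on $\Delta$. \hfill$\Box$

\subsection{The construction for the lower bounds}\label{seccon}

We use three groups of mean functions. The fits to the \emph{switching} functions jump between two members of $\M$ according to Lemma~\ref{lemsign}, and this hides a better design from the algorithm. One \emph{steering} function determines where the next support points appear. The \emph{balancing} functions make equal weights optimal on these points.

\medskip
\noindent{\bf Step 0: data depending only on the rival.} We choose $\eta^+,\eta^-\in\M$ and write $\eta^\pm=\bar\eta\pm\delta$.

\emph{Case N: $\M$ is not convex.} Some convex combination $\tilde m$ of two members of $\M$ is not in $\M$. The interior points with $g\ne0$ are dense. By compactness there are finitely many of them on which no member of $\M$ coincides with $\tilde m$. Enlarge this set to an admissible $\bx$. Then $\{m(\bx):m\in\M\}$ is not convex. By the theorem of Bunt and Motzkin, some $y$ has two fits $\eta^\pm$ at $\bx$, and we may assume that $\delta(x_1)\ne0$. Put
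$$y^\pm=y,\qquad x^\circ=x_1,\qquad\upsilon=y_1-\bar\eta(x_1),\qquad\delta_0=|\delta(x_1)|/2.$$

\emph{Case C: $\M$ is convex and not contained in a line.} Lemma~\ref{lemflat} shows that $d\ge2$. Choose $x^\circ\in(0,1)$ with $g(x^\circ)\ne0$. Choose a nonzero $\delta\in V$ with $\delta(x^\circ)=0$, so small that $\eta^\pm=\eta_0\pm\delta\in\M$. Put $\upsilon=0$, and fix a nondegenerate closed interval $J'\subset(x^\circ,1)$ on which $|\delta|\ge\delta_0>0$. An admissible $\bx$ with $n=20n_0$ points very close to $x^\circ$ will be chosen in Step~2, and we then put $y^\pm=\eta^\pm(\bx)$.

In both cases $\eta^\pm$ is a fit to $y^\pm$ at $\bx$. We can fix constants $g_-,g_+>0$ and $D\ge1$ such that $g_-\le g(x_i)^2\le g_+$, $|y_i^\pm|\le D-1$ and $|m|\le D$ for $m\in\M$. Put
$$t=20D^2,\qquad\kappa=5g_+,\qquad q=\frac{g_-}{4\kappa}\le\frac1{20},$$
and take $W$ from Lemma~\ref{lembal}. In Case C we have $W=1$.

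Now let $k\ge2$, and let $K$ be the power of two with $k<K\le2k$. Put $P=2K$ in Case N and $P=K$ in Case C, and set
$$L=\log_2P,\qquad\eps=c_0/L.$$
Here $c_0\le\min(1,\delta_0/2)$ is a sufficiently small positive constant depending only on the rival. In this subsection the constants in $O(\cdot)$ depend only on the rival, and not on $c_0$ or $k$.

The vector $f$ of mean functions has the following components:
\begin{itemize}
\item switching functions $f_{a,+},f_{a,-}$ for $1\le a\le P-1$, each of weight $\nu_a/2$;
\item a steering function $f_0$ of weight $1$;
\item balancing functions $f_1,\dots,f_n$, each of weight $W$.
\end{itemize}
There are at most $8k+n$ components. We postpone division by the total weight $nW+2$, and write $|\cdot|_\tau$ for the Euclidean norm with these weights. Let $m^{(j)}$ be the vector with switching components $\bar\eta\pm\sigma_{ja}\delta$ and all other components $\eta_0$.

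\medskip
\noindent{\bf Step 1: an interval with misleading maxima.} Let $A=\{0,\dots,K-1\}$ and $A'=\{K,\dots,2K-1\}$. We attach sets of indices to an increasing sequence of nodes.

In Case N the nodes lie in $[x^\circ+\eps^2,x^\circ+2\eps^2]$ and carry the sets
$$\emptyset,\ A,\ \{0,\dots,K-2\},\ \dots,\ \{0\},\ \emptyset,\ A',\ \{K,\dots,2K-2\},\ \dots,\ \{K\},\ \emptyset.$$
Let $Z$ consist of the two nodes carrying $A$ and $A'$. In Case C the nodes $x^\circ+\eps^2$ and $x^\circ+2\eps^2$ carry $\emptyset$ and $A$. They are followed by nodes in $J'$ carrying
$$A,\ \{0,\dots,K-2\},\ \dots,\ \{0\},\ \emptyset,$$
and we put $Z=\{x^\circ+2\eps^2\}$.

Let $J$ be the interval between the first and the last node. For small $c_0$ it lies in $(0,1)$; in Case N it contains no $x_i$, and $|\delta|\ge\delta_0$ on it. Let $\chi:J\to\R^P$ interpolate the indicator vectors of the sets linearly, and put
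$$\omega_a(x)=2\eps\,w_a(\chi(x))/\delta(x).$$
In Case C all coordinates of $\chi(x)$ are equal to the left of $J'$, and we set $\omega_a=0$ there. Lemma~\ref{lemsign} gives $|\omega_a|\le1$. Define $\rho>0$ on $J$ by
$$\rho^2=t+\eps(4\bar\chi-1+x/2)-\upsilon^2-\delta^2-\sum_a\nu_a\omega_a^2.$$
The right side is at least $t-7D^2$. With a unit vector $\hat v\in\R^n$ to be chosen in Step~2, define on $J$
$$f_{a,\pm}=\bar\eta+\upsilon\mp\omega_a,\qquad f_0=\eta_0,\qquad f_b=\eta_0+W^{-1/2}\rho\,\hat v(b)\quad(1\le b\le n).$$
The switching components contribute $\upsilon^2+\sum_a\nu_a(\omega_a+\sigma_{ja}\delta)^2$ to $|f-m^{(j)}|_\tau^2$. By Lemma~\ref{lemsign},
\begin{equation}\label{profile}
|f(x)-m^{(j)}(x)|_\tau^2=t+\eps\big(4\chi_j(x)-1+x/2\big),\qquad x\in J.
\end{equation}
This function is piecewise linear, with slopes of modulus at least $\eps/2$. It is at most $t-\eps/2$ wherever $\chi_j=0$. Its only local maximizer in the interior of $J$ is the last node whose set contains $j$, which we call $z_j$.

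The set at $z_j$ has largest element $j$ and is contained in $A$ or in $A'$. Consequently
\begin{equation}\label{useless}
\chi_{j+h}(z_j)=0\qquad(1\le h\le K),
\end{equation}
where $j+h$ is read modulo $P$ in Case N and is restricted to $j+h<K$ in Case C.

\medskip
\noindent{\bf Step 2: the intervals containing the iterates.} Let $S=k+2$; in Case N we also allow $S=\infty$. Choose $0<\lambda\le\eps^2$ sufficiently small in terms of the data fixed so far. For integers $-2\le s\le S$ put
$$u_s=\lambda(-q)^s,\qquad t_s=t-\kappa u_s^2,\qquad\theta^{(s)}=\theta^0+(u_s,0,\dots,0).$$
In Case C we now choose an admissible $\bx$ whose points are within $|u_S|^3$ of $x^\circ$. In both cases we then have
\begin{equation}\label{ypm}
y_i^+-y_i^-=O(|u_s|^3)\quad\text{for all }s.
\end{equation}

Put $x_{i,s}=x_i+(-1)^sh_s$ and $\bx_s=(x_{1,s},\dots,x_{n,s})$, where the numbers $h_s\in(0,|u_s|^3]$ decrease strictly. We take them so small that the following three conditions hold.
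\begin{itemize}
\item The intervals $I_i=[x_{i,-1},x_{i,-2}]$ lie in $(0,1)$ and are disjoint from each other and from $J$.
\item Lemma~\ref{lemtie} applies with $\alpha=|u_s|^3$. It gives vectors $y_s^\pm$ near $y^\pm$ with unique fits $\eta_s^\pm$ near $\eta^\pm$ at $\bx_s$.
\item Lemma~\ref{lembal} applies at $\bx_s$, and its vectors for $(\bx_s,\gamma)$ and $(\bx,\gamma)$ differ by at most $|u_s|^3$ for all $\gamma$.
\end{itemize}
Let $v_{i,s}$ be the vectors of Lemma~\ref{lembal} for $\bx_s$ and
$$\gamma_i=t_s-\frac12\sum_\pm\big(y_{s,i}^\pm-\eta_s^\pm(x_{i,s})\big)^2\in[3t/4,t].$$
With $\beta_i=\frac12\sum_\pm(y_i^\pm-\eta^\pm(x_i))^2$ we obtain
\begin{equation}\label{vest}
\|v_{i,s}\|^2=t_s-\beta_i+O(|u_s|^3),\qquad\|v_{i,s}-v_{i,s'}\|=O(u_s^2)\quad(s'>s).
\end{equation}
Set $\hat v=v_{1,0}/\|v_{1,0}\|$. With $j=s\bmod P$ define
\begin{gather*}
f_{a,\pm}(x_{i,s})=y_{s,i}^{\pm\sigma_{ja}},\qquad f_0(x_{i,s})=\eta(x_{i,s},\theta^{(s)}),\\
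f_b(x_{i,s})=\eta_0(x_{i,s})+W^{-1/2}v_{i,s}(b),
\end{gather*}
and interpolate linearly between neighbouring points in $I_i$. If $S=\infty$, these values converge as $s\to\infty$, and we define $f(x_i)$ by continuity.

From now on let $0\le r\le S-2$, and let $\xi_r$ be the uniform design on $\bx_r$. It is regular. Its vector of fits $m_r$ has the components $\eta_r^{\pm\sigma_{ja}}$, $\eta(\cdot,\theta^{(r)})$ and $\eta_0$, where $j=r\bmod P$. Its sensitivity function is $\Psi_r=|f-m_r|_\tau^2$, and the choice of $\gamma$ gives
\begin{equation}\label{level}
\Psi_r(x_{i,r})=t_r=T(\xi_r)>0.
\end{equation}

For $s<r$, \eqref{ypm} shows that the switching components contribute $\beta_i+O(|u_s|^3)$ to $\Psi_r(x_{i,s})$, whatever the signs are. Hence, for small $\lambda$,
\begin{equation}\label{old}
\begin{split}
\Psi_r(x_{i,s})-t_r&=-\kappa(u_s^2-u_r^2)+g(x_i)^2(u_s-u_r)^2+O(|u_s|^3)\\
&\le-\kappa u_s^2/2\qquad(-2\le s<r).
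\end{split}
\end{equation}

We next locate the local maxima in $I_i$. Consider the segment between neighbours $x_{i,s}$ and $x_{i,s'}$ with $s<s'$. Then $s'=s+2$ or $(s,s')=(S-1,S)$, and $|u_s-u_{s'}|\ge|u_s|/2$. Parametrize the segment affinely by $u$ between $u_s$ and $u_{s'}$, so that $0<dx/du=O(u_s^2)$. The three groups contribute to $d\Psi_r/du$ as follows.
\begin{itemize}
\item Each switching function changes by $O(|u_s|^3)$ along the segment, by \eqref{ypm}. This group contributes $O(u_s^2)$.
\item The steering residual is $g(x_i)(u-u_r)+O(u_s^2+u_r^2)$, and its derivative is $g(x_i)+O(|u_s|)$. It contributes $2g(x_i)^2(u-u_r)+O(u_s^2+u_r^2)$.
\item Let $\tilde v(u)$ interpolate $v_{i,s}$ and $v_{i,s'}$ linearly. The vector $\sqrt W(f_b-\eta_0)_{b=1}^n$ differs from $\tilde v$ by a function that is $O(u_s^2)$ together with its derivative. By \eqref{vest}, the derivative of $\|\tilde v\|^2$ has mean value $-\kappa(u_s+u_{s'})+O(u_s^2)$ and oscillation $O(|u_s|^3)$ on the segment.
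\end{itemize}
Altogether,
\begin{equation}\label{deriv}
\frac{d\Psi_r}{du}=-\kappa(u_s+u_{s'})+2g(x_i)^2(u-u_r)+O(u_s^2+u_r^2).
\end{equation}
If $s\le r$, then $s'=s+2$. The first term has modulus at least $5g_+|u_s|$ and the second at most $4g_+|u_s|$, so the derivative has the sign of $-u_s$. If $s>r$, the first term has modulus at most $2\kappa q|u_r|=g_-|u_r|/2$. The second has the sign of $-u_r$ and modulus at least $g_-|u_r|$, so the derivative has the sign of $-u_r$.

Since $x_{i,r+1}$ and $x_{i,r}$ lie on opposite sides of $x_i$, we conclude that
\begin{equation}\label{unimodal}
\text{on $I_i$, $\Psi_r$ increases strictly up to $x_{i,r+1}$ and then decreases strictly.}
\end{equation}

Finally, each component of $m_r-m^{(j)}$, $j=r\bmod P$, is $O(\lambda)$ in $C^1$. On $J$, therefore, $\Psi_r$ and its one-sided derivatives approach those of \eqref{profile} as $\lambda\to0$, uniformly in $r$ and $\hat v$. For small $\lambda$ these derivatives are nonzero, and $z_j$ is the only local maximizer of $\Psi_r$ in the interior of $J$. Moreover,
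\begin{equation}\label{below}
\Psi_r(x)\le t_r-\eps/4\quad\text{if }x\in J\text{ and }\chi_{j}(x)=0.
\end{equation}

\medskip
\noindent{\bf Step 3: the rest of the design space.} Let $\mathcal R$ be the closure of $\X\setminus(J\cup I_1\cup\dots\cup I_n)$, which is a finite union of intervals. The function
$$F(x,v)=\sup_r\big(|v-m_r(x)|_\tau^2-t_r\big)$$
is continuous, and convex in $v$. By \eqref{old} and \eqref{below}, it is negative at $(x,f(x))$ for every endpoint $x$ of $J$ or of an $I_i$. It is also negative at $(x,\bar m(x))$ for every $x$, where $\bar m$ has switching components $\bar\eta$ and all other components $\eta_0$. Indeed, its value there is $\delta(x)^2-t+O(\lambda)$.

On a short interval next to each endpoint, pass from the given value of $f$ to $\bar m$ by convex combinations. Use $\bar m$ on the remainder of $\mathcal R$. This gives a continuous extension with $F(x,f(x))<0$ on $\mathcal R$.

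Replace this extension by a uniformly close piecewise linear one with the same end values, in which $f_0$ zigzags with slopes of very large modulus. The strict inequality is preserved. On every linear piece,
$$\Psi_r''=2|f'-m_r'|_\tau^2-2\langle f-m_r,m_r''\rangle_\tau>0.$$
Thus $\Psi_r<t_r$ on $\mathcal R$, and $\Psi_r$ has only finitely many local maximizers there. All components of $f$ are now continuous on $\X$ and uniformly $O(1)$.

\medskip
\noindent{\bf Step 4: identification of the run.} For $1\le r\le S-2$ define the closed set
$$\mathcal C_r=\mathcal R\cup\{x_{i,s}:1\le i\le n,\ 0\le s\le r\}\cup\{z_{s\bmod P}:\max(0,r-k)\le s<r\}.$$
By \eqref{useless}, \eqref{old}, \eqref{below} and Step~3, we have $\Psi_r<t_r$ on $\mathcal C_r$ outside the support of $\xi_r$. In Case C we use here that $r\le k<K$.

Let $\zeta$ be a probability measure on $\mathcal C_r$ with $T(\zeta)\ge t_r$. By \eqref{major} and \eqref{level}, it is supported in $\bx_r$, and $m_r$ is a vector of fits for $\zeta$. Lemma~\ref{lembal}(c) now shows that
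\begin{equation}\label{unique}
\text{$\xi_r$ is the only probability measure on $\mathcal C_r$ with $T\ge t_r$.}
\end{equation}

By \eqref{unimodal} and the analysis on $J$, the set $\mathcal E_r$ consists of the points of $\bx_{r+1}$, the node $z_{r\bmod P}$ and finitely many points of $\mathcal R$. Suppose that the run has produced $\xi_0,\dots,\xi_{r-1}$ and that $\min(p,r)\le k$. Then ${\rm supp}(\xi_r)\subset\mathcal S_r\subset\mathcal C_r$, and by \eqref{unique} the next design must be $\xi_r$.

\medskip
\noindent{\bf Step 5: a better design.} Obtain $\zeta$ from $\xi_0$ by distributing the mass of $x_{1,0}$ equally over $Z$. The average of $\chi_0$ over $Z$ is at least $1/2$. So \eqref{profile}, \eqref{level} and $\lambda\le\eps^2$ give
\begin{equation}\label{gain}
\int\Psi_0\,d\zeta\ge t+\eps/n-O(\eps^2).
\end{equation}
We show that refitting loses only $O(\eps^2)$. Let $\varphi$ be a component of $f$, with fit $\hat m$ at $\xi_0$. Let $\Delta_\varphi$ be the average of $\varphi$ over $Z$ minus $\varphi(x_{1,0})$. For $m\in\M$ put
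$$E(\xi)=\int\big[(\varphi-m)^2-(\varphi-\hat m)^2\big]d\xi=\int(m-\hat m)(m+\hat m-2\varphi)\,d\xi.$$
The points of $Z$ are within $O(\eps^2)$ of $x_{1,0}$, and the members of $\M$ are uniformly Lipschitz. Hence, uniformly in $m$,
\begin{equation}\label{refit}
E(\zeta)=E(\xi_0)-\frac2n(m-\hat m)(x_{1,0})\,\Delta_\varphi+O(\eps^2).
\end{equation}

For the steering function, $\Delta_\varphi=O(\eps^2)$. The same holds for the switching functions. To see this, note that $y_1^\pm=\bar\eta(x^\circ)+\upsilon+O(\lambda)$ and that the average of $\omega_a$ over $Z$ is $O(\eps^2)$. In Case C this average is zero. In Case N it is $O(\eps L\cdot\eps^2)$, because $w_a(1_{A'})=-w_a(1_A)$. As $E(\xi_0)\ge0$, we get $E(\zeta)\ge-O(\eps^2)$ for all these components.

For the balancing functions, Lemma~\ref{lemsign} gives $\sum_a\nu_a\omega_a^2=O(\eps^2L)=O(\eps)$ on $Z$. Also $\beta_1=\upsilon^2+\delta(x^\circ)^2+O(\lambda)$. Comparing the definition of $\rho$ with \eqref{vest}, we find $\rho=\|v_{1,0}\|+O(\eps)$ on $Z$. By the choice of $\hat v$ this means $\Delta_\varphi=O(\eps)$. With $\mathbf e=(m-\eta_0)(\bx_0)$, Lemma~\ref{lembal}(b) and \eqref{refit} yield
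$$E(\zeta)\ge\frac{\|\mathbf e\|^2}{2n}-O(\eps)\|\mathbf e\|-O(\eps^2)\ge-O(\eps^2).$$

The total weight is $O(1)$. Summing over the components and using \eqref{gain}, we obtain for small $c_0$
\begin{equation}\label{gap}
T^*\ge T(\zeta)\ge t+\frac{\eps}{2n}=t+\frac{c_0}{2nL}.
\end{equation}
Here $L\le\log_2(4k)\le3\log_2k$. Normalizing the weights divides all criterion values by $nW+2$ and does not change the runs.

\subsection{Proofs of the lower bounds}

\noindent{\bf Proof of Theorem \ref{thmfail}.} Use Case N with $k=p+1$ and $S=\infty$. By Step~4, the only run starting at $\xi_0$ is $\xi_0,\xi_1,\dots$. Its designs are regular, the sets $\mathcal E_s$ are finite, and $T(\xi_s)=t_s$ increases strictly to $t$. The assertion follows from \eqref{gap}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thmlow}.} Use Case N or Case C, as appropriate, with $S=k+2$. Step~4 and \eqref{gap} give the required bound for the function $f$, which is continuous and smooth on each of finitely many closed intervals covering $\X$. It remains to replace $f$ by polynomials.

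Extend $f$ by constants outside $\X$ and convolve it with the centred normal density of variance $h^2$. Let $f^h$ be a vector of polynomials within distance $h$ of this convolution in $C^2(\X)$. A superscript $h$ will refer to the problem defined by $f^h$. As $h\to0$, the criterion $T^h$ tends to $T$ uniformly over all designs. It therefore suffices to prove the following claim. For any sequence $h\to0$ and any runs starting at $\xi_0$, with any memories, $\xi_r^h\to\xi_r$ weakly for all $r\le k$.

Suppose that the claim holds up to some index $r<k$. Since $\xi_r$ is regular and $\M$ is compact in $C^2$, all vectors of fits at $\xi_r^h$ converge to $m_r$ in $C^2$. Hence $\Psi_r^h\to\Psi_r$ uniformly, whichever measures are used in \eqref{psi}. For small $h$ the function $\Psi_r^h$ is analytic and not constant, so $\mathcal E_r^h$ is finite and the next iterate exists. By \eqref{unimodal}, each $x_{i,r+1}$ is a limit of points of $\mathcal E_r^h$. Therefore
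\begin{equation}\label{liminf}
\liminf_{h\to0}T^h(\xi_{r+1}^h)\ge t_{r+1}.
\end{equation}

Conversely, let points $x^h\in\mathcal E_r^h$ converge along a subsequence to some $x\notin\mathcal R$. By Step~2 the left and right derivatives $\psi_-$ and $\psi_+$ of $\Psi_r$ at $x$ are nonzero. Put $\alpha_h=(x^h-x)/h$, and let $\Phi$ be the standard normal distribution function. Near $x$, the derivative $f'$ is the sum of a Lipschitz function and a single jump at $x$, which may be zero. Consequently
\begin{align*}
0&=(\Psi_r^h)'(x^h)=\psi_-+(\psi_+-\psi_-)\Phi(\alpha_h)+o(1),\\
0&\ge(\Psi_r^h)''(x^h)=h^{-1}\Phi'(\alpha_h)\big(\psi_+-\psi_-+o(1)\big)+O(1),
\end{align*}
where the constants may now depend on $f$. The first relation shows that $\psi_-$ and $\psi_+$ have opposite signs and that $\alpha_h$ is bounded. The second then forces $\psi_+<0<\psi_-$. Thus $x\in\mathcal E_r$.

The same argument applies at all earlier indices. The support of $\xi_{r+1}^h$ lies in ${\rm supp}(\xi_0)\cup\mathcal E_0^h\cup\dots\cup\mathcal E_r^h$, so every weak limit point of $\xi_{r+1}^h$ is supported in $\mathcal C_{r+1}$. By \eqref{liminf} and \eqref{unique}, it equals $\xi_{r+1}$. This completes the induction and the proof. \hfill$\Box$

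\end{document}
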